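# On Shadow Prices and Yuan's Lemma in Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a degenerate local minimizer has a Lagrange multiplier that is a shadow price, meaning that it gives a Fréchet subgradient of the optimal value. This is stronger than the strong second-order optimality condition. We consider analytic problems where the Mangasarian-Fromovitz condition holds, the active gradients have rank deficiency one, and the multiplier is not unique. The answer depends on a single function built from the constraints. A shadow price exists for every analytic objective if this function has a singularity of type $A_k$, $D_k^-$, $E_6$, $E_7$ or $E_8$, with $k=\infty$ allowed. If its Hessian is indefinite, there are no other cases. The proof rests on a version of Yuan's Lemma for analytic functions.

**Keywords:** Nonlinear optimization, Shadow prices, Yuan's Lemma, Simple singularities.

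**AMS Classification:** 90C46, 90C31, 58K40

## 1 Introduction

A Lagrange multiplier is used to test optimality and to price the constraints. Both uses become delicate when the multiplier is not unique. The examples of Arutyunov and Anitescu [6, 3] show that, under the Mangasarian-Fromovitz constraint qualification (MFCQ), every multiplier at a local minimizer may violate the strong second-order condition (SSOC).

Baccari and Trad [7] recovered SSOC for some multiplier by means of Yuan's Lemma [22], which says that two quadratic forms with nonnegative maximum have a nonnegative convex combination. They made two assumptions. The modified Mangasarian-Fromovitz condition (MMF) asks for MFCQ and for a rank deficiency of at most one among the active gradients. Generalized strict complementarity (GSCS) asks that at most one active inequality have multiplier always equal to zero. Andreani, Behling, Haeser and Silva [1] extended this result by omitting one constraint and following it along curves on which the other strongly active constraints vanish. Later work weakened the rank assumptions [19, 2], extended Yuan's Lemma to more forms [12, 21], and described the weakest qualifications for second-order conditions with one multiplier [13].

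Here we ask whether the hypotheses of [1, 7] give a multiplier that also serves as a price. We call a multiplier a *shadow price* if the change in optimal value that it predicts is a lower estimate, up to first order, of the true change. Every shadow price satisfies SSOC, but being a shadow price depends on derivatives of all orders. Shadow prices are known to exist under MFCQ with a unique multiplier [10], under convexity or a second-order sufficient condition for one multiplier [9], and under constant rank assumptions [16, 20, 11]. The general estimates for the optimal value [10, 8] do not decide the matter.

For analytic data, the question reduces to the case where MMF holds and the multiplier is not unique. We restrict the omitted constraint of [1] to the manifold defined by the others, using squared slacks for the inequalities whose multipliers always vanish. This gives a function $\psi$ with a critical point. Theorem 4.1 states that a shadow price always exists if $\psi$ belongs to Arnold's list of simple singularities [4], with the limits $A_\infty$ and $D_\infty$ added and one family of real forms removed. When the Hessian of $\psi$ is indefinite, which is the nontrivial case of Yuan's Lemma, this condition is also necessary. The list forces GSCS, but MMF and GSCS together are not enough.

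The main tool is a version of Yuan's Lemma for two analytic functions. The closest higher-degree result that we know of [15] concerns homogeneous forms of even degree with a prescribed sign pattern.

Section 2 contains the definitions. Section 3 treats Yuan's Lemma for analytic functions, Section 4 applies it to nonlinear optimization, and Section 5 concludes.

## 2 Basic definitions

We study the problem

$$
\begin{aligned}
\min\ & f_0(x),\\
\text{s.t. } & f_i(x)=0,\ i\in\mathcal I=\{1,\dots,m\},\\
& f_j(x)\le 0,\ j\in\mathcal A=\{m+1,\dots,m+p\},
\end{aligned}\tag{1}
$$

near a KKT point $x^*$. *All functions are real analytic.* Inactive inequalities play no role, so we assume that all are active.

Let $f=(f_1,\dots,f_{m+p})$ and $K=\{0\}^m\times\mathbb R^p_-$. Write $G$ for the Jacobian of $f$ at $x^*$, $g_\ell=\nabla f_\ell(x^*)$ and $H_\ell=\nabla^2f_\ell(x^*)$. The Lagrangian is $L(x,\mu)=f_0(x)+\mu'f(x)$, and $\Lambda$ is the set of multipliers.

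Following [1], $\mathcal A^+_\mu$ is the set of $j\in\mathcal A$ with $\mu_j>0$, $\mathcal A^+$ is the union of these sets over $\mu\in\Lambda$, and $\mathcal A^0=\mathcal A\setminus\mathcal A^+$. Thus GSCS means $\#\mathcal A^0\le1$. With $\mathcal E=\mathcal I\cup\mathcal A^+$, the strong and weak critical cones are

$$
\mathrm T=\{d\mid g_\ell'd=0,\ \ell\in\mathcal E;\ g_j'd\le0,\ j\in\mathcal A^0\},\qquad \tau=\ker G .
$$

SSOC holds with $\mu$ if $d'\nabla^2_{xx}L(x^*,\mu)d\ge0$ on $\mathrm T$. By [1, Corollary 3.2], there is $\bar d$ such that

$$
g_\ell'\bar d=0,\ \ell\in\mathcal E,\qquad g_j'\bar d<0,\ j\in\mathcal A^0. \tag{2}
$$

**Definition 2.1.** *A multiplier $\mu\in\Lambda$ is a* shadow price *if, for each $\varepsilon>0$,*

$$
f_0(x)\ge f_0(x^*)-\mu'b-\varepsilon\|b\|_1
$$

*for all $(x,b)$ close enough to $(x^*,0)$ with $f(x)-b\in K$.*

The shadow prices form a closed convex set. Suppose that $x^*$ is the only minimizer in a closed ball around it, and let $\operatorname{val}(b)$ be the optimal value in that ball for the right-hand side $b$. By compactness, Definition 2.1 then says exactly that $-\mu$ is a Fréchet subgradient of $\operatorname{val}$ at $0$.

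Let $r(x)$ be the $\ell_1$ distance from $f(x)$ to $K$. Under MFCQ, the distance from $x$ to the feasible set is $O(r(x))$ near $x^*$ [9]. Define also

$$
r_\mu(x)=\sum_{\ell\in\mathcal I\cup\mathcal A_\mu^+}|f_\ell(x)|+\sum_{j\in\mathcal A\setminus\mathcal A^+_\mu}\max\{f_j(x),0\}.
$$

Separating positive and negative parts gives a constant $C$, depending on $\mu$, such that

$$
|\mu'f|\le Cr_\mu,\qquad r\le r_\mu\le C\big(r+\max\{-\mu'f,0\}\big). \tag{3}
$$

We write $\alpha\ge-o(\gamma)$ if, for each $\varepsilon>0$, $\alpha\ge-\varepsilon\gamma$ near the base point.

**Lemma 2.1.** *A multiplier $\mu$ is a shadow price if and only if*

$$
L(x,\mu)\ge f_0(x^*)-o(r_\mu(x)). \tag{4}
$$

*In this case SSOC holds with $\mu$.*

*Proof.* Let $\mu$ be a shadow price. Take $b_\ell=f_\ell(x)$ on $\mathcal I\cup\mathcal A^+_\mu$ and $b_\ell=\max\{f_\ell(x),0\}$ elsewhere. This gives (4).

Conversely, let $f(x)-b\in K$ and $\sigma=\mu'(b-f(x))\ge0$. Then $r_\mu(x)\le\|b\|_1+C\sigma$. For $\varepsilon\le1/C$ and $x$ near $x^*$, (4) gives

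$$
f_0(x)+\mu'b=L(x,\mu)+\sigma\ge f_0(x^*)-\varepsilon\|b\|_1 .
$$

Finally, $r_\mu(x^*+td)=O(t^2)$ for $d\in\mathrm T$ and $t\downarrow0$, so (4) implies SSOC. □

By a *germ* we mean an analytic function near $0\in\mathbb R^N$ that vanishes at $0$ together with its gradient. The letter $Q$ denotes a nondegenerate quadratic form, possibly in no variables, and $u,v$ are scalar variables.

**Definition 2.2.** *A germ $\psi$ is of type $ADE^-$ if it is of one of the following types.*

- *Type $A$: the kernel of $\nabla^2\psi(0)$ has dimension at most one.*
- *Type $D^-$: in some analytic coordinates, $\psi$ or $-\psi$ equals*
$$Q(z)+u^2v-v^k\quad(k\ge3)\qquad\text{or}\qquad Q(z)+u^2v .$$
- *Type $E$: in some analytic coordinates, $\psi$ or $-\psi$ equals*
$$Q(z)+u^3+v^4,\qquad Q(z)+u^3+uv^3\qquad\text{or}\qquad Q(z)+u^3+v^5 .$$

The only simple singularities left out are $Q(z)+u^2v+v^k$ with $k$ odd. We shall use the following standard facts [4, 5], in which equivalence means an analytic change of coordinates.

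**(S1)** If a germ $F(z,y)$ has nonsingular Hessian with respect to $z$, an analytic change of $z$ depending on $y$ brings it to the form $Q(z)+F_0(y)$.

**(S2)** Let $F(u,v)$ be a germ with zero Hessian.

- If its cubic part is $u^2v-v^3$, it is equivalent to that cubic.
- If $F=u^2v+\chi(v)+O(u^2v^2+u^4)$ and $\chi$ has leading term $\pm cv^k$, with $c>0$ and $k\ge4$, it is equivalent to $u^2v\pm v^k$.
- If its cubic part is $u^3$ and it contains one of the monomials $v^4$, $uv^3$, $v^5$, it is of type $E$.

## 3 Yuan-type Lemmas

A germ $h$ is *dominated* by a germ $\psi$ if $h\ge-C|\psi|$ near $0$ for some $C>0$. A real number $s$ is a *slope* of $h$ if

$$
h+s\psi\ge-o(|\psi|). \tag{5}
$$

For a dominated germ put

$$
s_+=\limsup_{\xi\to0,\ \psi(\xi)>0}\frac{-h(\xi)}{\psi(\xi)}\le C,\qquad
s_-=\liminf_{\xi\to0,\ \psi(\xi)<0}\frac{-h(\xi)}{\psi(\xi)}\ge-C,
$$

with the usual conventions for empty sets. The slopes are the real numbers $s$ with $s_+\le s\le s_-$. Hence there is no slope exactly when $s_-<s_+$.

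**Theorem 3.1.** *If $\psi$ is of type $ADE^-$, then every germ dominated by $\psi$ has a slope. The converse holds if $\nabla^2\psi(0)$ is indefinite.*

To compare this with Yuan's Lemma, take germs with $\max\{\phi_1,\phi_2\}\ge0$ and put $h=(\phi_1+\phi_2)/2$, $\psi=(\phi_1-\phi_2)/2$. Then $h\ge-|\psi|$. If $\psi$ is of type $ADE^-$, there is a slope in $[-1,1]$. So some convex combination of $\phi_1$ and $\phi_2$ is at least $-o(|\phi_1-\phi_2|)$.

The proof needs three lemmas. The first settles type $A$.

**Lemma 3.1.** *If $h$ is dominated by $\psi$ and has no slope, then $Z=\ker\nabla^2h(0)\cap\ker\nabla^2\psi(0)$ has dimension at least two.*

*Proof.* For $s\in(s_-,s_+)$ let $h_s=h+s\psi$ and $U_s=\{h_s<0\}$, within a fixed small ball. Then:

(i) $h_s\ge-2C|\psi|$, so $\psi$ does not vanish on $U_s$;

(ii) $\psi$ takes both signs on $U_s$ in every neighborhood of $0$.

We first show that $\nabla^2h_s(0)$ is positive semidefinite. Suppose that $e'\nabla^2h_s(0)e<0$. By (i), $e'\nabla^2\psi(0)e\ne0$, so $\psi(\delta e)$ and $\psi(-\delta e)$ have the same nonzero sign for a small fixed $\delta>0$. For $\xi\in U_s$ near $0$, the function $t\mapsto h_s(\xi+te)$ is concave on $[-\delta,\delta]$ and negative at $0$. It is therefore negative on one of the two halves of this interval. By (i) and continuity, $\psi(\xi)$ has the common sign of $\psi(\pm\delta e)$. This contradicts (ii).

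Fix $s_0\in(s_-,s_+)$. For small $\varepsilon$, the matrix $\nabla^2h_{s_0}(0)$ is the midpoint of the positive semidefinite matrices $\nabla^2h_{s_0\pm\varepsilon}(0)$. Hence its kernel is $Z$. By (ii), $Z\neq\{0\}$.

Suppose that $\dim Z=1$, and take linear coordinates $(z,u)$ in which $Z$ is the $u$-axis. For $(s,u)$ near $(s_0,0)$, the function $h_s(\cdot,u)$ is strongly convex on a fixed small ball. Its minimizer $\zeta(s,u)$ is analytic, and $\zeta(s,0)=0$. Put

$$
\phi(s,u)=h_s(\zeta(s,u),u),\qquad\text{so that}\qquad \partial_s\phi(s,u)=\psi(\zeta(s,u),u).
$$

If $(z,u)\in U_s$ is near $0$, convexity keeps the segment from $(z,u)$ to $(\zeta(s,u),u)$ inside $U_s$. Thus $\phi(s,u)<0$, the sign of $\partial_s\phi(s,u)$ is that of $\psi(z,u)$, and $|\partial_s\phi/\phi|\ge1/(2C)$ there. By (ii), for each $s$ near $s_0$ the quotient $\partial_s\phi/\phi$ has no limit as $u\to0$.

On the other hand, $\phi$ is analytic and not identically zero. So $\phi=u^k\tilde\phi$ with $\tilde\phi$ analytic and $\tilde\phi(\cdot,0)\not\equiv0$. For any $s$ with $\tilde\phi(s,0)\ne0$, the quotient $\partial_s\phi/\phi=\partial_s\tilde\phi/\tilde\phi$ does have a limit. This is a contradiction. □

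For the other types we give positive weights $\omega_i$ to the variables and put $\Delta_\rho\xi=(\rho^{\omega_i}\xi_i)_i$. If all monomials of a germ $F$ have weight at least one, let $F^*$ be its part of weight one. Then $F_\rho=\rho^{-1}F\circ\Delta_\rho$ converges to $F^*$ as $\rho\downarrow0$, in the $C^1$ norm on bounded sets.

**Lemma 3.2.** *Let $h$ be dominated by $\psi$, and let all monomials of both germs have weight at least one. Then $h^*\ge-C|\psi^*|$. If moreover $h^*\ge0$ and $0$ is not a slope of $h$, there is $e\ne0$ with $\nabla h^*(e)=\nabla\psi^*(e)=0$.*

*Proof.* The first claim follows by taking limits. For the second, there are $\varepsilon>0$ and $\xi^i\to0$ with $h(\xi^i)<-\varepsilon|\psi(\xi^i)|$. Write $\xi^i=\Delta_{\rho_i}e^i$ with $\|e^i\|=1$, and pass to a subsequence with $e^i\to e$. Then

$$
0\le h^*(e)\le-\varepsilon|\psi^*(e)|.
$$

So $h^*(e)=\psi^*(e)=0$, and $\nabla h^*(e)=0$ because $e$ minimizes $h^*$.

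Suppose that $\nabla\psi^*(e)\ne0$. Moving from $e^i$ parallel to this vector, we find zeros $\hat e^i$ of $\psi_{\rho_i}$ with $\|\hat e^i-e^i\|=O(|\psi_{\rho_i}(e^i)|)$. Domination gives $h_{\rho_i}(\hat e^i)\ge0$. The gradients of $h_{\rho_i}$ tend to zero on the segments $[e^i,\hat e^i]$, so $h_{\rho_i}(e^i)\ge-o(|\psi_{\rho_i}(e^i)|)$. This contradicts the choice of $\xi^i$. □

For the converse we need a form of the statement that respects squared slacks. Write $\xi=(\eta,w)$ with $w\in\mathbb R^q$, $q\ge0$, and call the $w_j$ slacks. A germ is *slack-symmetric* if it equals $\hat F(\eta,w_1^2,\dots,w_q^2)$ for some germ $\hat F$. In particular $\nabla\hat F(0)=0$. For $q=0$ this is no restriction.

**Lemma 3.3.** *Let $\psi$ be slack-symmetric, with indefinite Hessian, and not of type $ADE^-$. Then there are a slack-symmetric germ $h$ dominated by $\psi$ and two analytic curves through $0$ such that no $s$ satisfies (5) along both curves. On neither curve does $\psi$ vanish identically.*

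*Proof.* Apply (S1) to $\hat\psi$, counting the $w_j^2$ among the parameters. This preserves slack symmetry and gives

$$
\psi=Q(z)+\psi_0(y,w),
$$

where $Q$ is indefinite and $\psi_0$ has zero Hessian. Since $\psi$ is not of type $A$, the germ $\psi_0$ has $c\ge2$ variables. Let $P$ be its cubic part.

*Step 1: reduction to three situations.* We claim that, after a change of coordinates preserving slack symmetry, we can name two of these variables $u,v$ so that one of the following holds. Here $\tilde y$ and $\tilde w$ denote the remaining components of $y$ and $w$.

(a) $P$ vanishes when $\tilde y=0$.

(b) There is no $\tilde w$, $v$ is not a slack, and for some $l\ge1$,
$$\psi_0=v(u^2+v^{2l})+O(\|\tilde y\|^2+u^2v^2+u^4+v^{2l+2}).$$

(c) We have $c=2$, $u$ is not a slack, $P=u^3$, and $\psi_0$ contains none of $v^4$, $uv^3$, $v^5$.

Note that the expansion in (b), with $l=1$, holds whenever there is no $\tilde w$ and $P=v(u^2+v^2)$ on $\tilde y=0$.

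If $q\ge2$, take $(u,v)=(w_1,w_2)$. Evenness in the slacks gives (a).

Let $q=1$ and $c\ge3$. Then $P=P_1(y)w^2+P_3(y)$, with $P_1$ linear, $P_3$ cubic and $\dim y\ge2$. If $P_1P_3>0$ at some vector, the plane spanned by it and the $w$-axis gives (b). Otherwise $P_1$ and $P_3$ have a common nonzero root. Indeed, if $P_1\equiv0$ this follows because $P_3$ is odd, and if not, $P_1P_3\le0$ forces $P_3$ to vanish on $\ker P_1$. The plane spanned by this root and the $w$-axis gives (a).

Let $q=0$ and $c\ge3$, and restrict $P$ to a three-dimensional subspace. If the restriction vanishes or has a real linear factor, we get (a). Otherwise it defines a projective cubic with infinitely many real points, finitely many singular points and no real line segment. So this curve has a smooth real point that is not an inflection. Moving the tangent line slightly off the curve turns the double intersection into two nonreal ones. On the corresponding plane, $P$ is a linear form times a definite quadratic form, which gives (b).

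Finally let $q\le1$ and $c=2$. After a linear change, diagonal if $q=1$, the form $P$ is one of

$$
0,\qquad v(u^2+v^2),\qquad v(u^2-v^2),\qquad u^2v,\qquad u^3 .
$$

A slack can only be $u$ in the three middle cases, and only $v$ in the last. The first two cases are (a) and (b). By (S2), the third is of type $D^-$, and the last is of type $E$ unless (c) holds.

If $P=u^2v$, we may assume that $\psi_0=u^2v+\chi(v)+O(u^2v^2+u^4)$. This is automatic if $u$ is a slack. Otherwise, factor $\psi_0$ according to the coprime factors $v$ and $u^2$ of $P$, take the first factor as the new $v$, and apply (S1) to the second. If $\chi\equiv0$, taking $\psi_0/u^2$ as a coordinate shows that $\psi$ is of type $D^-$. If $\chi\not\equiv0$, (S2) gives the same conclusion unless $\chi$ starts with a positive multiple of an odd power. After rescaling, that case is (b). The claim is proved.

*Step 2: situation (b).* Take

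$$
h=v(u^2-v^{2l})+M\big(\|z\|^2+\|\tilde y\|^2+u^2v^2+u^4+v^{2l+2}\big).
$$

For large $M$ we have $h\ge-|\psi|$ near $0$. Within $z=0$, $\tilde y=0$, consider the curves $u=0$ and $u=v^l$. The function $\psi$ changes sign along both, and $h/\psi$ tends to $-1$ and to $0$ respectively. So (5) would require both $s=1$ and $s=0$.

*Step 3: situations (a) and (c).* In (a), give weight $1/4$ to $u,v,\tilde w$ and weight $1/2$ to $z,\tilde y$. All monomials of $\psi$ then have weight at least one. Since $Q$ is indefinite, we can choose $z^+$ and $z^-$ so that $\psi^*$ is positive at $(z,u,v)=(z^+,1,0)$ and negative at $(z^-,0,1)$, the other variables being zero. Put

$$
\sigma=\|z-u^2z^+-v^2z^-\|^2+u^2v^2+\|\tilde y\|^2+\|\tilde w\|^4,\qquad h=\sigma-\varepsilon(u^4+v^4).
$$

In (c), give weights $1/2$, $1/3$, $1/6$ to $z,u,v$. Again all monomials of $\psi$ have weight at least one. Choose $u_0$ with $\psi^*(0,u_0,1)\ne0$ and put

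$$
\sigma=\|z\|^2+v^2(u-u_0v^2)^2,\qquad h=\sigma-\varepsilon v^6 .
$$

In both cases $h$ is homogeneous of weight one. The zero set of $\sigma$ consists of two curves, on which $\psi^*$ vanishes only at the origin. For small $\varepsilon>0$, compactness shows that $|\psi^*|$ is bounded away from zero on the part of the unit sphere where $h\le0$. Since $\psi_\rho\to\psi^*$ uniformly on the sphere, $h$ is dominated by $\psi$.

In (a), inequality (5) requires $s>0$ on one curve and $s<0$ on the other. In (c), it requires $s=0$ on the $u$-axis, and this value fails on the parabola.

In all three situations, the formula for $h$ shows that it is slack-symmetric. □

*Proof of Theorem 3.1.* The converse is Lemma 3.3 with $q=0$. For the direct part, suppose that $\psi$ is of type $ADE^-$ and that a dominated germ $h$ has no slope. By Lemma 3.1, the type is $D^-$ or $E$. Changing the sign of $\psi$ only changes the signs of the slopes, so we may assume that $\psi$ is one of the normal forms of Definition 2.2.

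*Step 1: removing the form $Q(z)+u^2v$.* Suppose that $\psi$ has this form, and take $s_-<s_1<s_2<s_+$. The semianalytic sets $\{\psi>0,\ h+s_2\psi<0\}$ and $\{\psi<0,\ h+s_1\psi<0\}$ have $0$ in their closures. By the curve selection lemma [18], each contains an analytic arc issuing from $0$. For a large even $k$, we have $v^k=o(|\psi|)$ on both arcs. Then $h+Cv^k$ is dominated by $\psi-v^k$, and the two arcs show that it has no slope. So it suffices to treat the other normal forms.

*Step 2: normalizing $h$.* By Lemma 3.1, the quadratic part of $h$ involves only $z$. Let $h_3$ and $\psi_3$ be the cubic parts of $h(0,u,v)$ and $\psi(0,u,v)$. Domination and oddness give $|h_3|\le C|\psi_3|$. As $\psi_3$ is a product of real linear forms, $h_3$ is a multiple of $\psi_3$. Subtracting a multiple of $\psi$ from $h$, and enlarging $C$, we may assume that $h_3=0$.

*Step 3: choosing weights.* Give $z$ the weight $1/2$ and $v$ the weight $t$. Give $u$ the weight $\omega=(1-t)/2$ in type $D^-$ and $\omega=1/3$ in type $E$. Let $t\in[t_0,1/3]$, where $t_0=1/k$ in type $D^-$, and $t_0=1/4$, $2/9$, $1/5$ for the three forms of type $E$. All monomials of $\psi$ have weight at least one. Moreover:

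- for $t=t_0$ we have $\psi^*=\psi$, whose only critical point is $0$;
- for $t>t_0$ we have $\psi^*=Q+u^2v$ or $\psi^*=Q+u^3$, whose critical points form the $v$-axis.

Throughout the interval, $\omega\ge t$ and $\omega+t>1/2$. By Step 2, every monomial of $h$ of degree at least two in $(z,u)$ therefore has weight greater than one, except for the products $z_iz_j$. The other possible monomials of $h$ are

$$
v^j\ (j\ge4),\qquad uv^j\ (j\ge3),\qquad z_iv^j\ (j\ge2). \tag{6}
$$

Their weights exceed one at $t=1/3$, and only finitely many of them can reach one on $[t_0,1/3]$. Decrease $t$ from $1/3$ until $t=t_0$ or a monomial (6) present in $h$ reaches weight one. For this $t$,

$$
h^*=R(z)+a(z,u,v),
$$

where $R$ is a quadratic form, $a$ is a combination of monomials (6) of weight one, and $a\ne0$ if $t>t_0$. By Lemma 3.2, $h^*\ge-C|\psi^*|$.

*Step 4: $h^*\ge0$.* If $a=0$, we choose for each $z$ a point $(u,v)$ with $\psi^*(z,u,v)=0$, and conclude that $R\ge0$. A monomial (6) can have weight one only in the following cases.

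1. *Type $D^-$ with $1/t=2l+1$, or type $E$ with $t=2/9$.* Here $a=\alpha v^{2l+1}+\gamma uv^{l+1}$ or $a=\gamma uv^3$. The substitution $(u,v)\mapsto((-1)^lu,-v)$, respectively $u\mapsto-u$, reverses the signs of both $a$ and $\psi^*(0,u,v)$. Hence $|a|\le C|\psi^*(0,u,v)|$. At $v=-1$, the polynomial $\psi^*(0,u,v)$ is one of $-u^2$, $1-u^2$, $u^3$, $u^3-u$. Each has at least two real roots counted with multiplicity, while $a$ is affine in $u$. So $a=0$.

2. *Type $D^-$ with $1/t=2l$.* Here $a=\alpha v^{2l}+(\gamma'z)v^l$. The functions $h^*$ and $\psi^*-u^2v$ do not depend on $u$ and are invariant under $(z,v)\mapsto((-1)^lz,-v)$. If $v\neq0$, the equation $\psi^*=0$ can be solved for $u$ at one of these two points. So $h^*\ge0$ for $v\ne0$, and by continuity everywhere.

3. *Type $E$ with $t=1/4$ or $t=1/5$.* Here $h^*$ does not depend on $u$, and $\psi^*=0$ can always be solved for $u$. So $h^*\ge0$.

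*Step 5: conclusion.* Lemma 3.2 gives a common critical point $e\ne0$ of $h^*$ and $\psi^*$. By Step 3, $t>t_0$ and $e$ lies on the $v$-axis. The equations $\nabla h^*(e)=0$ then say that all coefficients of $a$ vanish. This contradicts $a\ne0$. □

## 4 Shadow Prices under MFCQ-type Conditions

We first dispose of the cases where the Abadie-type arguments of [1] apply. Recall that Abadie's condition asks that the tangent cone of a system equal its linearized cone.

**Proposition 4.1.** *Let the KKT point $x^*$ be a local minimizer of the analytic problem (1). Every multiplier is a shadow price in each of the following cases.*

1. *The tangent cone of $\{x\mid f_\ell(x)=0,\ \ell\in\mathcal E\}$ at $x^*$ contains $\mathrm T$.*
2. *The gradients indexed by $\mathcal E$ have rank deficiency at least two, and each system of equalities obtained by omitting one index of $\mathcal E$ satisfies Abadie's condition at $x^*$.*

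*Proof.* Let $\mathcal B\subset\mathcal E$ index a basis of these gradients. Let $\mathcal M$ be the manifold $\{f_\ell=0,\ \ell\in\mathcal B\}$, with tangent space $V$ at $x^*$.

For $\ell\in\mathcal E\setminus\mathcal B$, the tangent cone of $\mathcal M\cap\{f_\ell=0\}$ has interior in $V$. In the first case this follows from (2). In the second, omit another index of $\mathcal E\setminus\mathcal B$. If $f_\ell$ were not identically zero on $\mathcal M$ near $x^*$, its lowest nonzero homogeneous term would vanish on that cone, which is impossible. So all $f_\ell$, $\ell\in\mathcal E$, vanish on $\mathcal M$.

Let $\mathcal A^+_\mu=\mathcal A^+$. By (2), the equations of $\mathcal M$ and the inequalities in $\mathcal A^0$ satisfy MFCQ. Hence each $x$ near $x^*$ is within $O(r_\mu(x))$ of a feasible point $\hat x\in\mathcal M$. We have $L(\hat x,\mu)=f_0(\hat x)\ge f_0(x^*)$ and $\nabla_xL(x^*,\mu)=0$, so (4) holds. Such multipliers are dense in $\Lambda$, and the shadow prices form a closed set. □

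The first case is the hypothesis of [1, Theorem 3.2]. Consider now the hypotheses of [1, Theorem 4.2]. They consist of MFCQ, GSCS, and a strengthening of Abadie's condition for the systems with one index of $\mathcal E$ omitted. Proposition 4.1 applies unless the gradients indexed by $\mathcal E$ have rank deficiency exactly one. In that case the multiplier is not unique, and GSCS together with (2) gives MMF.

We therefore assume from now on that MMF holds and that the multiplier is not unique. Then

$$
\Lambda=\{\bar\mu+s\beta\mid -1\le s\le1\},
$$

where $\mathcal A^+_{\bar\mu}=\mathcal A^+$, and $\beta$ spans $\ker G'$ and vanishes on $\mathcal A^0$. Fix any $j_0$ with $\beta_{j_0}\ne0$. The other constraints have independent gradients, so

$$
\Sigma=\{(x,w)\mid f_\ell(x)=0,\ \ell\in\mathcal E\setminus\{j_0\};\ \ f_j(x)+w_j^2=0,\ j\in\mathcal A^0\}
$$

is an analytic manifold near $(x^*,0)$. We define the *residual germ*

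$$
\psi=(\beta'f)|_\Sigma=\beta_{j_0}f_{j_0}|_\Sigma .
$$

It is a several-variable version of the functions studied along curves in [1, Lemma 4.3].

Complete the functions $f_\ell$, $\ell\ne j_0$, by functions $\eta$ to a coordinate system centered at $x^*$. Then $(\eta,w)$ are coordinates on $\Sigma$. Since $\beta'f$ has zero gradient at $x^*$, the germ $\psi$ is slack-symmetric. Its Hessian is the restriction of $\sum_\ell\beta_\ell H_\ell$ to $\tau$, extended by zero in the directions $w$.

**Theorem 4.1.** *Let (1) be analytic, let MMF hold at the KKT point $x^*$, and suppose that the multiplier is not unique.*

1. *If the residual germ is of type $ADE^-$ and $x^*$ is a local minimizer, then some multiplier is a shadow price.*
2. *If the residual germ is not of type $ADE^-$ and $\sum_\ell\beta_\ell H_\ell$ is indefinite on $\tau$, then there is an analytic objective, with the same gradient at $x^*$, for which $x^*$ is a strict local minimizer and no multiplier is a shadow price.*

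We need an estimate in which the multiplier may depend on $x$.

**Lemma 4.1.** *If $x^*$ is a local minimizer satisfying MFCQ, then for each $\mu\in\Lambda$,*

$$
\max_{\nu\in\Lambda}L(x,\nu)\ge f_0(x^*)-o(r_\mu(x)).
$$

*Proof.* The linear program $\min\{g_0'd\mid f(x)+Gd\in K\}$ has the dual $\max\{\nu'f(x)\mid\nu\in\Lambda\}$. Let $\nu$ be an optimal vertex of the polytope $\Lambda$. The primal solutions are the feasible $d$ that give equality on $\mathcal A^+_\nu$. By Hoffman's error bound for linear systems [14], one of them satisfies $\|d\|=O(r_\nu(x))$. The constant is uniform because there are finitely many vertices. Since $-\nu'f(x)\le-\mu'f(x)$, (3) gives $\|d\|=O(r_\mu(x))$.

As $x\to x^*$ we have $r(x+d)=o(\|d\|)$, so there is a feasible point within $o(\|d\|)$ of $x+d$. Minimality gives

$$
f_0(x)+g_0'd\ge f_0(x^*)-o(\|d\|).
$$

By duality, the left side equals $L(x,\nu)$. □

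*Proof of Theorem 4.1.* For $x$ near $x^*$, define $\hat x$ in the coordinates above as follows. Keep $\eta$, replace $f_\ell$ by $0$ for $\ell\in\mathcal E\setminus\{j_0\}$, and replace $f_j$ by $\min\{f_j,0\}$ for $j\in\mathcal A^0$. Then $\hat x$ lifts to a point of $\Sigma$, and

$$
\|x-\hat x\|+|\beta'f(\hat x)|=O(r_{\bar\mu}(x)). \tag{7}
$$

Note also that $r_\mu=O(|\psi|)$ on $\Sigma$ for every $\mu\in\Lambda$.

*Part 1.* Let $h$ be the restriction of $L(\cdot,\bar\mu)-f_0(x^*)$ to $\Sigma$. Lemma 4.1 gives $h+|\psi|\ge-o(|\psi|)$. So $h$ is dominated by $\psi$, with $s_+\le1$ and $s_-\ge-1$. By Theorem 3.1, it has a slope $s\in[-1,1]$.

Put $\mu=\bar\mu+s\beta$. From (5), (7) and $\nabla_xL(x^*,\mu)=0$ we obtain

$$
L(x,\mu)\ge f_0(x^*)-o(r_{\bar\mu}(x)). \tag{8}
$$

If $|s|<1$, then $r_\mu=r_{\bar\mu}$, and (8) is (4).

Let $|s|=1$. Where $s\beta'f(x)\ge0$, the multiplier $\mu$ maximizes $L(x,\cdot)$ on $\Lambda$, so Lemma 4.1 gives (4). Elsewhere $-\bar\mu'f(x)\le-\mu'f(x)$. Then $r_{\bar\mu}(x)=O(r_\mu(x))$ by (3), and (8) gives (4). Hence $\mu$ is a shadow price.

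*Part 2.* Take $h=\hat h(\eta,w_1^2,\dots,w_q^2)$ and the two curves from Lemma 3.3. Define

$$
f_0(x)=-\bar\mu'f(x)+\gamma\,\hat h\big(\eta(x),(-f_j(x))_{j\in\mathcal A^0}\big)+\|x-x^*\|^{2\kappa},
$$

with $\gamma>0$ and a positive integer $\kappa$. Its gradient at $x^*$ is $-G'\bar\mu=g_0$.

At feasible points, $-\bar\mu'f\ge c\,r_{\bar\mu}$ for some $c>0$. By domination and (7), the second term is at least $-\gamma C'r_{\bar\mu}$ at feasible points near $x^*$. So $x^*$ is a strict local minimizer when $\gamma$ is small.

On $\Sigma$ we have

$$
L(\cdot,\bar\mu+s\beta)=\gamma h+s\psi+\|x-x^*\|^{2\kappa}.
$$

For large $\kappa$, the last term is $o(|\psi|)$ on both curves. If $\bar\mu+s\beta$ were a shadow price, (4) would make $s/\gamma$ satisfy (5) on both curves. This contradicts Lemma 3.3. □

Part of the result can be checked from second derivatives alone.

**Corollary 4.1.** *Let $x^*$ be a local minimizer of the analytic problem (1) at which MMF holds and the multiplier is not unique. Let $Z\subset\tau$ be the common kernel of the forms $\nabla^2_{xx}L(x^*,\mu)$, $\mu\in\Lambda$, restricted to $\tau$. If*

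$$
\#\mathcal A^0+\dim Z\le1,
$$

*then some multiplier is a shadow price.*

*Proof.* In the proof of Part 1, the common kernel of the Hessians of $h$ and $\psi$ has dimension $\#\mathcal A^0+\dim Z$. Use Lemma 3.1 in place of Theorem 3.1. □

The classification also accounts for GSCS. Each index of $\mathcal A^0$ adds a variable to the kernel of the Hessian of $\psi$, and $\psi$ is even in that variable. With two such indices, the kernel has dimension at least three, or it is a plane on which the cubic part vanishes. Neither happens in type $ADE^-$. So, in the indefinite case of Theorem 4.1, GSCS is necessary for every objective to have a shadow price.

Our last example shows that MMF and GSCS are not sufficient, and that the sign in $D^-$ matters. Consider

$$
\begin{aligned}
\min\ & x_3+\tfrac12x_2(x_1^2-x_2^2)+x_1^4,\\
\text{s.t. } & \phantom{-}x_2(x_1^2+x_2^2)-x_3\le0,\\
& -x_2(x_1^2+x_2^2)-x_3\le0 .
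\end{aligned}\tag{9}
$$

The origin is the only minimizer. MMF holds, $\mathcal A^0$ is empty, and every multiplier satisfies SSOC because all Hessians vanish.

Put $\psi=x_2(x_1^2+x_2^2)$. For the right-hand side $(t,-t)$, the constraints read $x_3\ge|\psi-t|$. The objective is then at least $|\psi-t|-|\psi|/2\ge-|t|/2$. This bound is attained up to $o(|t|)$ at points with $\psi=t$ and $x_3=0$: take $x_1=0$ if $t>0$, and $x_2=-|x_1|^{3/2}$ if $t<0$. Therefore

$$
\operatorname{val}(t,-t)=-\tfrac12|t|+o(|t|),
$$

and there is no shadow price.

Now replace $x_1^2+x_2^2$ by $x_1^2-x_2^2$ in the constraints of (9). Their first and second derivatives at the origin do not change, but the residual germ is now of type $D^-$. By Theorem 4.1, every analytic objective with gradient $(0,0,1)$ and a local minimizer at the origin has a shadow price. This holds although the multiplier is not unique, the constraint gradients do not have constant rank, and no growth condition is assumed.

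## 5 Conclusions

For analytic problems, the Abadie-type hypothesis of [1, Theorem 3.2] makes every multiplier a shadow price, while the MFCQ-type hypotheses of [1, 7] may leave none. Under MMF with a nonunique multiplier, a shadow price exists for every analytic objective when the residual germ is of type $ADE^-$. If the Hessian of that germ is indefinite, this is the only possibility.

The converse needs some such assumption, since any residual germ of constant sign has a slope for every dominated germ. We have not classified the additional cases that arise when the Hessian is semidefinite. The corresponding question for multiplier sets of higher dimension is also open. There the quadratic problem is already harder, as the joint range of three or more forms need not be convex [17].
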